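\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\rd}{\mathbb{R}^d}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inpr}[1]{\left\langle#1\right\rangle}

\begin{document}

\title{Sparse Approximation of a Gaussian Kernel Mean\\ in Total Variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel density estimator is an average of $n$ kernels, and for large $n$ it is often replaced by a shorter mixture. We ask how close an efficient method can come to the best replacement for the data at hand, for the Gaussian kernel on $\rd$ and the total variation distance. The benchmark is the best linear combination of $k$ Gaussians of the original bandwidth, with arbitrary centers and weights of either sign. We give a randomized algorithm, with running time linear in $n$, whose error is within a factor $1+\epsilon$ of this benchmark with probability at least $0.9$. It returns a convex combination of
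$$
k\,\epsilon^{-O(1)}\exp\Big(O\big(\min\{d,\sqrt{d\log(k/\epsilon)}\}\big)\Big)
$$
of the original kernels. There is no additive error term and no assumption on the data. For fixed $\epsilon$ and large $d$, we show that the exponent is optimal up to a factor $O(\sqrt{\log d})$, and up to a constant when $k$ is bounded or $k\ge 2^d$. We also exhibit estimators for which negative weights lower the number of terms needed from $e^{\Omega(\sqrt d)}$ to a polynomial in $d$. The main tool is an entropy bound for signed sums of Gaussians that involves neither the size of their coefficients nor the separation of their centers.
\end{abstract}

\section{Introduction}

A {\em Gaussian kernel mean} is a density
\begin{equation}\label{eq:km}
f=\sum_{i=1}^n w_i\,\gamma(\cdot-x_i),
\end{equation}
where $\gamma$ is the standard normal density on $\rd$, the data points $x_i$ are distinct, and the weights $w_i>0$ sum to one. Equal weights give the kernel density estimator (KDE). Any other common bandwidth, or common covariance matrix, reduces to this case by a linear change of variables.

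When $n$ is large, one would like to work instead with
\begin{equation}\label{eq:skm}
g=\sum_{i=1}^n\alpha_i\,\gamma(\cdot-x_i),\qquad \alpha_i\ge0,\quad\sum_i\alpha_i=1,
\end{equation}
where few $\alpha_i$ are nonzero. Cruz Cort\'es and Scott \cite{cs} proposed to choose the support with a $k$-center algorithm, fit the weights in a Hilbert norm, and project them onto the simplex when a density is wanted. Their method takes time linear in $n$, keeps the centers at data points, and can return a valid density. Each of these features is also a restriction. An approximation found by unlimited search, with free centers and negative weights, might be far better.

We determine how much better it can be when the error is measured in total variation. Our main result (Theorem \ref{thm:main}) applies to every $f$ of the form \eqref{eq:km}, every $k$, and every $0<\epsilon\le1/2$. It finds a density \eqref{eq:skm} with at most
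\begin{equation}\label{eq:m}
m=k\,\epsilon^{-O(1)}\exp\Big(O\big(\min\{d,\sqrt{d\log(k/\epsilon)}\}\big)\Big)
\end{equation}
terms in $O(nm(m+d))$ operations. With probability at least $0.9$, its error is at most $1+\epsilon$ times that of every linear combination of $k$ translates of $\gamma$. For fixed $d$ and $\epsilon$, the three restrictions together therefore cost only a constant factor in sparsity, however small the optimal error is. In high dimension the cost is larger, and Theorem \ref{thm:lower} shows that the exponent in \eqref{eq:m} is nearly the right one.

Section \ref{sec:motivation} explains the choice of distance and benchmark, and Section \ref{sec:problem} fixes notation. Section \ref{sec:related} reviews earlier work and lists our contributions. Section \ref{sec:bound} proves the entropy bound and derives two properties of any data set that has a good sparse approximation. Section \ref{sec:algorithm} turns these properties into an algorithm, and Section \ref{sec:lower} contains the lower bounds.

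\section{Motivating Applications}\label{sec:motivation}

\subsection{Kernel Density Estimation}

In classification and anomaly detection, a KDE serves as a probability model. If $f$ and $g$ are within $\delta$ in total variation, they assign the same probability, up to $\delta$, to every decision region. This is a traditional reason for studying density estimates in $L^1$ \cite{dg}.

A small error in a reproducing kernel Hilbert space (RKHS) does not give this. Take $n$ widely separated points and a kernel with unit diagonal. A subsample of size $k\ll n$ has RKHS error about $k^{-1/2}$, while its total variation error is about $1-k/n$. The same example shows that no useful sparsity bound holds for all data sets. A guarantee has to refer to what is achievable for the given data.

\subsection{Mixture Reduction and Series Expansions}

Mixture reduction methods merge or move components \cite{runnalls,zzc}, so their centers need not be data points. The fast Gauss transform \cite{gs} replaces groups of kernels by truncated Hermite expansions, which need not be densities. Replacing derivatives by finite differences shows that such an expansion, with $k$ coefficients in all, is an $L^1$ limit of linear combinations of $k$ translates of $\gamma$. Our benchmark thus includes these expansions, all reductions that keep the bandwidth, and the least squares weights of \cite{cs}.

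\section{Problem Formulation}\label{sec:problem}

For integrable $f$ and $F$, let
$$
\TV(f,F):=\sup_{\Omega}\Big|\int_\Omega(f-F)\Big|=\max\Big\{\int(f-F)_+\,,\ \int(F-f)_+\Big\}.
$$
This equals $\frac12\norm{f-F}_1$ when the two functions have the same integral. The benchmark is
\begin{equation}\label{eq:opt}
\OPT_k(f):=\inf\Big\{\TV(f,F)\ :\ F=\sum_{j=1}^k\beta_j\gamma(\cdot-c_j),\ \beta_j\in\mathbb{R},\ c_j\in\rd\Big\}.
\end{equation}
Given $k\ge1$ and $0<\epsilon\le1/2$, we seek a sparse $g$ of the form \eqref{eq:skm} with $\TV(f,g)\le(1+\epsilon)\OPT_k(f)$. Set
$$
L:=\log(1/\epsilon)+\min\big\{d,\sqrt{d\log(k/\epsilon)}\big\},
$$
so that \eqref{eq:m} reads $m=ke^{O(L)}$. Logarithms are natural, and all implied constants are absolute.

We write $\gamma_v$ for the density of $N(0,vI)$, and $P$ for the measure with mass $w_i$ at $x_i$, so that $f=P*\gamma$. Differential entropy is denoted by $h$. Unmarked norms and inner products of functions are those of $L^2$. Let $\psi(u)=(2/\pi)^{d/4}e^{-|u|^2}$. For $\theta>0$ define the unit vectors $z^\theta_x:=\psi(\cdot-\sqrt\theta\,x)$, which satisfy
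$$
\inpr{z^\theta_x,z^\theta_{x'}}=e^{-\theta|x-x'|^2/2}.
$$
For each $\theta$ their span is dense in $L^2$, because the Fourier transform of $\psi$ has no zeros. We abbreviate $z_x:=z^1_x$, and put $z_\mu:=\int z_x\,d\mu(x)$ for a finitely supported signed measure $\mu$. Running times count real arithmetic operations, exponentials and uniform random draws.

\section{Related Work and Contributions}\label{sec:related}

The guarantee in \cite{cs} bounds the Hilbert norm error through the covering radius of the selected points. It does not compare that error with the optimum. Coresets for KDEs \cite{pt,tai,br} give worst-case additive bounds in the supremum norm. Kernel quadrature with convex weights \cite{hol} bounds the RKHS error by eigenvalue tails, and \cite{bmy} reduces mixtures by factoring a Gram matrix. As noted above, additive bounds in these norms need not control total variation.

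For distances between densities, the greedy methods of Li and Barron \cite{lb} and of Bhaskara, Suresh and Zadimoghaddam \cite{bsz} compete with nonnegative combinations. Their sparsity grows polynomially in the reciprocal of the target error, whereas the optimal sparsity can grow only logarithmically. The closest theory is that of Ma, Wu and Yang \cite{mwy}. They find the worst-case number of components, up to constants, for several classes of mixing distributions on the line, and their lower bounds use the rank of moment matrices. They also point to the lack of guarantees for mixture reduction. We use rank as well, but for an individual $f$ in any dimension. We know of no earlier efficient algorithm with a multiplicative guarantee for \eqref{eq:opt}.

Entropy is known to govern the number of components of a {\em convex} approximation, through the theory of channel resolvability \cite{hv}. The volume argument in Section \ref{sec:lower} is the usual converse from that theory. It does not apply to signed sums, in which the typical regions of the components can cancel. Exponential gains from negative weights are known for probabilistic circuits \cite{loconte}. In our separation the target is itself a convex mixture of the same kernels.

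Several of our tools are borrowed. Splitting a Gaussian observation into two independent ones is classical, and has been called data fission \cite{fission}. The isometry of Lemma \ref{lem:trace} is the beam splitter of quantum optics, where the trace identity is standard. Theorem \ref{thm:cover} uses the one-class support vector machine \cite{svm}, and Lemma \ref{lem:centers} uses the perceptron argument \cite{novikoff}. The rounding step in Section \ref{sec:weights} is a variant of the cube method \cite{dt} and the Gram--Schmidt walk \cite{bdgl}, applied in blocks as in \cite{cm}.

\subsection*{Contributions}
All of the following concern Gaussians of one common bandwidth.
\begin{itemize}
\item We bound the entropy of any density dominated by the absolute value of a signed sum of $k$ Gaussians (Theorem \ref{thm:entropy}).
\item We prove a converse to the covering principle of \cite{cs}. If $\OPT_k(f)<\delta$, then all but about $\delta$ of the data can be covered, in a soft sense, by $ke^{O(L)}$ kernels (Theorem \ref{thm:cover} and Lemma \ref{lem:centers}).
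\item We give a randomized algorithm, linear in $n$, that attains total variation error $(1+\epsilon)\OPT_k(f)$ with a convex combination of $ke^{O(L)}$ data kernels (Theorem \ref{thm:main}).
\item We prove nearly matching lower bounds for fixed $\epsilon$, including an exponential separation between signed and convex weights (Theorem \ref{thm:lower}).
\end{itemize}

\section{Entropy-Based Bound and the Structure of the Data}\label{sec:bound}

If $Y\sim N(x,vI)$ and $Z\sim N(0,vI)$ are independent, then $Y+Z$ and $Y-Z$ are independent with law $N(x,2vI)$. Accordingly, for $G\in L^1(\rd)$ define
$$
(S_vG)(a,b):=2^{-d}\,G\Big(\frac{a+b}2\Big)\gamma_v\Big(\frac{a-b}2\Big).
$$
The map $S_v$ is linear, preserves integrals, and commutes with taking positive parts. It sends the density of any $Y$ to the joint density of $(Y+Z,Y-Z)$. In particular,
\begin{equation}\label{eq:split}
\big(S_v\gamma_v(\cdot-x)\big)(a,b)=\gamma_{2v}(a-x)\,\gamma_{2v}(b-x).
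\end{equation}
Thus $S_v$ turns a sum of $k$ Gaussians into a kernel of rank at most $k$, without changing its $L^1$ norm.

\subsection{An Entropy Bound for Signed Sums}

We begin by showing that such a kernel lies below a multiple of a product density.

\begin{lemma}\label{lem:product}
Let $G\ne0$ be a linear combination of $k$ translates of $\gamma_v$. There are probability densities $q,q'$ with $|S_vG(a,b)|\le k\norm{G}_1\,q(a)\,q'(b)$.
\end{lemma}
\begin{proof}
By \eqref{eq:split}, all the functions $S_vG(\cdot,b)$ lie in one subspace of $L^1$, of dimension $r\le k$. Auerbach's lemma states that a finite dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. If $u_1,\dots,u_r$ is such a basis, then
$$
|S_vG(a,b)|\le\norm{S_vG(\cdot,b)}_1\sum_{j}|u_j(a)|.
$$
Take $q=\frac1r\sum_j|u_j|$ and $q'(b)=\norm{S_vG(\cdot,b)}_1/\norm{G}_1$.
\end{proof}

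\begin{thm}\label{thm:entropy}
Let $G$ be a linear combination of $k$ translates of $\gamma_v$, let $K\ge k\norm{G}_1$, and let $\nu\le|G|$ be a probability density. Then
$$
|h(\nu)-h(\gamma_v)|\le d\operatorname{arccosh}(K^{1/d})\le\log K+\min\big\{d,\sqrt{2d\log K}\big\}.
$$
\end{thm}
\begin{proof}
Let $Y\sim\nu$ and $Z\sim\gamma_v$ be independent. The entropies below are finite, since $\nu$ is bounded and has Gaussian tails. The mutual information of a pair is at most the relative entropy of its law with respect to any product law. Since $S_v\nu\le|S_vG|$, Lemma \ref{lem:product} gives
$$
\log K\ge I(Y+Z;Y-Z)=2h(Y+Z)-h(Y)-h(Z)-d\log2.
$$
The entropy power inequality \cite[Ch.~17]{ct} states that $e^{2h(Y+Z)/d}\ge e^{2h(Y)/d}+e^{2h(Z)/d}$. Substituting it, we get
$$
\log K\ge d\log\cosh\frac{h(Y)-h(Z)}d,
$$
which is the first inequality. The second follows by putting $u=(\log K)/d$ in
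$$
\operatorname{arccosh}(e^u)=u+\log\big(1+\sqrt{1-e^{-2u}}\big)\le u+\min\{1,\sqrt{2u}\}.
$$
\end{proof}

\subsection{Sparse Approximation Implies Covering}

From here through Section \ref{sec:algorithm}, fix $\delta>\OPT_k(f)$ and a function $F=\sum_{j=1}^k\beta_j\gamma(\cdot-c_j)$ with $\TV(f,F)\le\delta$. They are used only in the analysis. Put
$$
t:=\frac{1+\epsilon}{(1-\epsilon)^2}\,\delta.
$$
The next lemma says that no portion of the data of mass $t$ can be very spread out.

\begin{lemma}\label{lem:energy}
Every probability measure $P'$ with $tP'\le P$ satisfies $\norm{z_{P'}}^2\ge e^{-O(L)}/k$.
\end{lemma}
\begin{proof}
Let $f'=P'*\gamma_2$, and let $V$ be the span of the functions $\gamma_2(\cdot-c_j)$. We first find an element of $V$ that overlaps $f'$.

Suppose $U:\rd\to[-\epsilon,1]$ is measurable and $\int UG=0$ for all $G\in V$. Then $u:=U*\gamma_2$ vanishes at every $c_j$. The product $U(a)U(b)$ lies in $[-\epsilon,1]$, so by \eqref{eq:split}
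$$
\int u^2\,dP=\iint U(a)U(b)\,S_1(f-F)(a,b)\,da\,db\le(1+\epsilon)\delta.
$$
Consequently
$$
\int Uf'=\int u\,dP'\le\Big(\frac1t\int u^2\,dP\Big)^{1/2}\le1-\epsilon.
$$
The functional $\Phi(H)=\int H_++\epsilon\int H_-$ is sublinear on $L^1$, and the linear functionals below it are exactly those given by functions with values in $[-\epsilon,1]$. By the Hahn--Banach theorem, $\inf_{G\in V}\Phi(f'-G)$ equals $\int Uf'$ for some $U$ as above. The infimum is attained, since $\Phi\ge\epsilon\norm{\cdot}_1$ and $V$ is finite dimensional. Hence some $G\in V$ has $\Phi(f'-G)\le1-\epsilon$, which implies
$$
\norm{G}_1\le2/\epsilon,\qquad\int\min\{f',|G|\}\ge1-\int(f'-G)_+\ge\epsilon.
$$

Next we remove the peak of the kernel. Let
$$
b_0=\min\{d/2,\sqrt{d\log(2/\epsilon)}\},\qquad\lambda=e^{b_0-h(\gamma_2)},\qquad\tilde\gamma=\gamma_2\,\mathbf 1_{\{\gamma_2\le\lambda\}}.
$$
The mass removed from $\gamma_2$ is $\Pr(\chi^2_d<d-2b_0)$. This is zero if $b_0=d/2$. Otherwise it is at most $\epsilon/2$, by the bound $\Pr(\chi^2_d\le d-2\sqrt{dx})\le e^{-x}$ \cite[Lemma 1]{lm}. With $\tilde f=P'*\tilde\gamma$, it follows that
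$$
\omega:=\int\min\{\tilde f,|G|\}\ge\epsilon/2.
$$
Apply Theorem \ref{thm:entropy} to the density $\nu=\min\{\tilde f,|G|\}/\omega$ and the function $G/\omega$, with $K=4k/\epsilon^2$. This gives
\begin{equation}\label{eq:hup}
h(\nu)\le h(\gamma_2)+\log k+O(L).
\end{equation}
Let $X,X'\sim P'$ be independent, and let $D=|X-X'|^2$. By Jensen's inequality and $\tilde\gamma\le\sqrt{\lambda\gamma_2}$,
$$
e^{-h(\nu)}\le\int\nu^2\le\frac4{\epsilon^2}\int\tilde f^2
\le\frac{4\lambda}{\epsilon^2}\,\E\int\sqrt{\gamma_2(y-X)\gamma_2(y-X')}\,dy
=\frac{4\lambda}{\epsilon^2}\,\E e^{-D/16}.
$$
Together with \eqref{eq:hup} and $b_0=O(L)$, this shows that $\E e^{-D/16}\ge e^{-O(L)}/k$.

It remains to pass to $\norm{z_{P'}}^2=\E e^{-D/2}$. If $\log(k/\epsilon)\le d$, then $k\le e^L$, and we use $\E e^{-D/2}\ge(\E e^{-D/16})^8$. Otherwise $d\le L$, and we use $\E e^{-D/2}\ge8^{-d/2}\,\E e^{-D/16}$. The latter holds because $\E\gamma_v(X-X')=\norm{P'*\gamma_{v/2}}^2$ is nonincreasing in $v$.
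\end{proof}

\begin{thm}\label{thm:cover}
There is $\zeta\in L^2$ with $\norm{\zeta}^2\le ke^{O(L)}$ and $P\{x:\inpr{z_x,\zeta}<1\}\le t$.
\end{thm}
\begin{proof}
If $t\ge1$, take $\zeta=0$. Otherwise let $P'$ minimize $\norm{z_{P'}}^2$ over the nonempty compact convex set of probability measures with $tP'\le P$. Put $\zeta=z_{P'}/\norm{z_{P'}}^2$, whose norm is bounded by Lemma \ref{lem:energy}. Optimality gives $\inpr{z_{P''},\zeta}\ge1$ for every feasible $P''$. If the set $\{x:\inpr{z_x,\zeta}<1\}$ had mass greater than $t$, then conditioning $P$ on it would give a feasible $P''$ that violates this inequality.
\end{proof}

\subsection{Connection to the Nystr\"om Method}

The second property we need is that the vectors $z_{x_i}$ lie close to a subspace of small dimension. We first show that the centers $c_j$ are good Nystr\"om landmarks for a wide kernel. That bounds the mean {\em squared} distance to a subspace by a multiple of $\delta$. A multiplicative guarantee needs such a bound for the mean distance itself, so we then enlarge the subspace in a way that squares the distances. The following identity counts the dimensions required.

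For $0<\theta<1$ define $J_\theta:L^2\to L^2\otimes L^2$ by
$$
(J_\theta G)(a,b)=G\big(\sqrt\theta\,a+\sqrt{1-\theta}\,b\big)\,\psi\big(\sqrt{1-\theta}\,a-\sqrt\theta\,b\big).
$$
The change of variables is orthogonal. Hence $J_\theta$ is an isometry, and $J_\theta z_x=z^\theta_x\otimes z^{1-\theta}_x$.

\begin{lemma}\label{lem:trace}
If $B\succeq0$ has finite rank on $L^2$, then $\tr J_\theta^*(B\otimes I)J_\theta=\theta^{-d}\tr B$.
\end{lemma}
\begin{proof}
By linearity, assume that $B$ projects onto a unit vector $\varphi$. The trace is then the squared Hilbert--Schmidt norm of the operator $G\mapsto\int\varphi(a)(J_\theta G)(a,\cdot)\,da$. In the variable $u=\sqrt\theta\,a+\sqrt{1-\theta}\,b$, this operator has kernel $\theta^{-d/2}\varphi(a)\psi(\sqrt{1-\theta}\,a-\sqrt\theta\,b)$. Since $du=\theta^{d/2}da$ for fixed $b$, the squared norm is
$$
\theta^{-d/2}\iint\varphi(a)^2\,\psi\big(\sqrt{1-\theta}\,a-\sqrt\theta\,b\big)^2\,db\,da=\theta^{-d}.
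$$
\end{proof}

\begin{thm}\label{thm:subspace}
There is a subspace $W\subset L^2$ with
$$
\dim W\le ke^{O(L)},\qquad\int\dist(z_x,W)\,dP(x)\le e^{O(L)}\delta.
$$
\end{thm}
\begin{proof}
Let $\ell=\lceil\sqrt{d/\log(k/\epsilon)}\,\rceil$ and $s=\ell+4$. Since $\ell=1$ whenever $d\le\log(k/\epsilon)$, we have
\begin{equation}\label{eq:ell}
(s/\ell)^d\le e^{4d/\ell}\le e^{4L},\qquad k^{\ell-1}\le e^L,\qquad\ell=O(L).
\end{equation}
Let $\Pi$ be the orthogonal projection onto the span of the $k$ vectors $z^{1/s}_{c_j}$, and let $r(x)=\|(I-\Pi)z^{1/s}_x\|$.

To bound $r$, consider the vectors $u_x=\int z^{1/\ell}_a\,\gamma_2(a-x)\,da$. For a standard normal $Z$,
$$
\inpr{u_x,u_{x'}}=\E\,e^{-|x-x'+2Z|^2/(2\ell)}=(\ell/s)^{d/2}\inpr{z^{1/s}_x,z^{1/s}_{x'}}.
$$
So if $\Pi'$ projects onto the span of the $u_{c_j}$, then $\norm{(I-\Pi')u_x}^2=(\ell/s)^{d/2}r(x)^2$. Integrate the function $\langle z^{1/\ell}_a,(I-\Pi')z^{1/\ell}_b\rangle$, which lies in $[-1,1]$, against $S_1(f-F)$. By \eqref{eq:split} and $r(c_j)=0$, we obtain
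\begin{equation}\label{eq:nystrom}
(\ell/s)^{d/2}\int r^2\,dP\le\norm{f-F}_1\le2\delta.
\end{equation}

For $1\le j\le s$, the map $z^{j/s}_x\mapsto(z^{1/s}_x)^{\otimes j}$ preserves inner products, so it extends to an isometry $E_j:L^2\to(L^2)^{\otimes j}$. The range of $E_s$ consists of symmetric tensors, and $E_s=(E_\ell\otimes E_4)J_{\ell/s}$.

Decompose each of the first $\ell+1$ factors of $(L^2)^{\otimes s}$ into the range and the kernel of $\Pi$. Let $\Gamma$ project onto the sum of those components in which at most one of these factors lies in the kernel. Then $\Gamma\preceq\sum_{j=1}^{\ell+1}\Gamma_j$, where $\Gamma_j$ applies $\Pi$ to each of the first $\ell+1$ factors except the $j$th. Put $A=E_s^*\Gamma E_s$, so that $0\preceq A\preceq I$. By symmetry, and Lemma \ref{lem:trace} with $B=E_\ell^*\Pi^{\otimes\ell}E_\ell$,
$$
\tr A\le(\ell+1)\,k^\ell\,(s/\ell)^d.
$$
Let $W$ be spanned by the eigenvectors of $A$ with eigenvalue above $1/2$. Then $\dim W\le2\tr A\le ke^{O(L)}$ by \eqref{eq:ell}. Moreover,
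$$
\tfrac12\dist(z_x,W)^2\le\inpr{z_x,(I-A)z_x}=\big\|(I-\Gamma)(z^{1/s}_x)^{\otimes s}\big\|^2\le\binom{\ell+1}2r(x)^4.
$$
The last step holds because the squared norm is the probability that at least two of $\ell+1$ independent events occur, each having probability $r(x)^2$. Thus $\dist(z_x,W)\le(\ell+1)r(x)^2$, and \eqref{eq:ell} and \eqref{eq:nystrom} complete the proof.
\end{proof}

\section{Sparse Approximation Via Covering and Thinning}\label{sec:algorithm}

The algorithm is given in Fig.~\ref{fig:alg}. Its first stage is a randomized, soft form of the $k$-center traversal. The second stage sparsifies a reweighted kernel mean in a Hilbert norm. Neither stage computes $\zeta$ or $W$.

\begin{figure}[htp]
\hrule\smallskip
\noindent{\bf input} points $x_i$, weights $w_i$, integers $T\ge1$ and $m\ge16$
\begin{enumerate}
\item Set $\chi=0$. Call $x_i$ {\em covered} if $\chi(x_i)\ge1$.
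\item Repeat $T$ times, or until all points are covered: draw a center $c$ from $P$ conditioned on the uncovered points, and add $e^{-|\cdot-c|^2/2}$ to $\chi$.
\item Set $p_i=w_i/\chi(x_i)$ for covered points, and $p_i=0$ for the others.
\item Thin $p$ to $\hat p\ge0$ with at most $m$ nonzero entries (Section \ref{sec:weights}).
\end{enumerate}
\noindent{\bf output} $\alpha_i=\chi(x_i)\hat p_i\big/\sum_j\chi(x_j)\hat p_j$
\smallskip\hrule
\caption{Sparse approximation of a Gaussian kernel mean in total variation.}
\label{fig:alg}
\end{figure}

\subsection{Selection of the Centers}

The function $\chi$ identifies the points that may be discarded. It also converts a Hilbert norm error into an $L^1$ error, which is the reason for dividing by it in step 3.

\begin{lemma}\label{lem:centers}
The function $\chi$ produced by step 2 has the following properties.
\begin{itemize}
\item[(a)] Every finitely supported signed measure $\mu$ satisfies $\norm{(\chi\mu)*\gamma}_1\le\sqrt{3T}\,\norm{z_\mu}$.
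\item[(b)] If $T\ge120\norm{\zeta}^2/\epsilon$, with $\zeta$ as in Theorem \ref{thm:cover}, then with probability at least $0.95$ the uncovered points have mass at most $(1+\epsilon)t$.
\end{itemize}
\end{lemma}
\begin{proof}
A center $c$ is uncovered when it is drawn. Hence the inner products of $z_c$ with the vectors of the earlier centers, which are positive, sum to less than one. Every subset $\mathcal C$ of the centers therefore satisfies
\begin{equation}\label{eq:three}
\Big\|\sum_{c\in\mathcal C}z_c\Big\|^2\le3|\mathcal C|.
\end{equation}

For (a), the parallelogram law gives
$$
e^{-|x-c|^2/2}\,\gamma(2u-c-x)=2^{-d}z_x(u)z_c(u).
$$
Integrate against $\mu$, take absolute values, and integrate over $y=2u-c$. This shows that the $L^1$ norm of $(e^{-|\cdot-c|^2/2}\mu)*\gamma$ equals $\inpr{|z_\mu|,z_c}$. Now sum over the centers, and use the Cauchy--Schwarz inequality and \eqref{eq:three}.

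For (b), let $\mathcal C$ consist of the centers with $\inpr{z_c,\zeta}\ge1$. By \eqref{eq:three}, $|\mathcal C|\le\norm{\zeta}\sqrt{3|\mathcal C|}$, so $|\mathcal C|\le3\norm{\zeta}^2$. While the uncovered mass exceeds $(1+\epsilon)t$, Theorem \ref{thm:cover} shows that the next center belongs to $\mathcal C$ with probability at least $\epsilon/(1+\epsilon)\ge\epsilon/2$. The uncovered mass never increases. So if $\pi$ is the probability that it ends above $(1+\epsilon)t$, then
$$
T\pi\epsilon/2\le\E|\mathcal C|\le3\norm{\zeta}^2,
$$
and $\pi\le0.05$.
\end{proof}

\subsection{Computation of the Weights}\label{sec:weights}

Write $z_i=z_{x_i}$. We first describe how to thin one block of $N\ge16$ indices with positive weights $p_i$. Start from $\xi=0\in[-1,1]^N$, and call $i$ {\em active} if $|\xi_i|<1$. While more than $N/4$ indices are active, do the following.
\begin{itemize}
\item Find $\eta$ minimizing $\|\sum_i\eta_ip_iz_i\|$ among the vectors that are supported on the active indices, have sum zero, and have some entry equal to one.
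\item The line $\xi+\tau\eta$ meets the cube in a segment. Move $\xi$ to one of its two endpoints, at random, so that the step $\tau$ has mean zero.
\end{itemize}
Each step makes at least one more index inactive. At the end, replace $p_i$ by $p_i(1+\xi_i)$.

The new weights are nonnegative, and their expectations are the old weights. We have $\sum_i\xi_i=0$, and at least $3N/4$ of the entries of $\xi$ are $\pm1$. So at least $N/4$ of the new weights vanish, but not all of them do.

\begin{lemma}\label{lem:block}
Let $W$ be any subspace with $N\ge16(\dim W+1)$, and let $R=\sum_ip_i\dist(z_i,W)$, summed over the block. Then $\E\|\sum_i\xi_ip_iz_i\|^2\le576R^2/N$.
\end{lemma}
\begin{proof}
Consider one step. Let $\mathcal A$ be the set of active $i$ with $p_i\dist(z_i,W)\le16R/N$. Its size $a$ is at least $N/4-N/16=3N/16$. Let $Q$ be the orthogonal projection of $\mathbb R^{\mathcal A}$ onto the vectors $\eta$ with $\sum_i\eta_i=0$ and $\sum_i\eta_ip_iz_i\perp W$. Then $\tr Q\ge a-N/16\ge2a/3$, and so $\sum_jQ_{jj}^2\ge4a/9$.

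On the range of $Q$, the sum $\sum_i\eta_ip_iz_i$ is unchanged if each $z_i$ is replaced by its component orthogonal to $W$. Composing with $Q$ does not increase a Hilbert--Schmidt norm, so
$$
\sum_j\Big\|\sum_iQ_{ij}p_iz_i\Big\|^2\le\sum_{i\in\mathcal A}p_i^2\dist(z_i,W)^2\le a\,(16R/N)^2.
$$
Therefore some column of $Q$, divided by its diagonal entry, is an admissible $\eta$ with $\|\sum_i\eta_ip_iz_i\|\le24R/N$. The chosen direction is at least as good, and it has $|\eta|\ge1$. Since martingale increments are orthogonal,
$$
\E\Big\|\sum_i\xi_ip_iz_i\Big\|^2\le\frac{576R^2}{N^2}\,\E\sum_{\text{steps}}\tau^2|\eta|^2=\frac{576R^2}{N^2}\,\E|\xi|^2\le\frac{576R^2}N.
$$
\end{proof}

The full procedure runs in rounds $j=1,2,\dots$, for as long as the current support size $N_j$ exceeds $m$. In round $j$, divide the support into blocks with sizes in $[mj^2,2mj^2)$, or use a single block if $N_j<mj^2$. Thin the blocks independently. Then $N_{j+1}\le\frac34N_j$.

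\begin{lemma}\label{lem:thin}
The procedure takes $O(nm(m+d))$ operations. For any fixed subspace $W$ with $m\ge16(\dim W+1)$, its output satisfies, with probability at least $0.95$,
$$
\Big\|\sum_i(p_i-\hat p_i)z_i\Big\|\le\frac{O(1)}{\sqrt m}\sum_ip_i\dist(z_i,W).
$$
\end{lemma}
\begin{proof}
Let $R_j$ be the value of $\sum_ip_i\dist(z_i,W)$ at the start of round $j$. This is a nonnegative martingale, so with probability at least $39/40$ it never exceeds $40R_1$. Let $\Delta_j$ be the change in $\sum_ip_iz_i$ during round $j$. It has conditional mean zero, and by Lemma \ref{lem:block} its conditional second moment is at most
$$
576R_j^2\Big(\frac1{mj^2}+\frac1{N_j}\Big).
$$
The terms in parentheses sum to at most $6/m$, since the $N_j$ decrease by a factor $3/4$ or better and exceed $m$. Thus $\sum_j\mathbf 1_{\{R_j\le40R_1\}}\Delta_j$ has second moment $O(R_1^2/m)$. Markov's inequality, with failure probability $1/40$, gives the error bound.

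For the running time, let $H$ be the Gram matrix of the active vectors $p_iz_i$ in a block. It is invertible because the $x_i$ are distinct. Put
$$
M=H^{-1}-\frac{H^{-1}\mathbf 1\mathbf 1^TH^{-1}}{\mathbf 1^TH^{-1}\mathbf 1}.
$$
Under the constraints $\mathbf 1^T\eta=0$ and $\eta_i=1$, the minimum of $\eta^TH\eta$ is $1/M_{ii}$. It is attained by the $i$th column of $M$ divided by $M_{ii}$. Deleting an index updates $H^{-1}$ in $O(N^2)$ operations, so a block costs $O(N^2(N+d))$. Round $j$ therefore costs $O((3/4)^j\,n\,mj^2(mj^2+d))$, and these costs sum to $O(nm(m+d))$.
\end{proof}

\subsection{The Approximation Guarantee}

We can now combine the two stages.

\begin{thm}\label{thm:main}
There are absolute constants $C_2\ge C_1>0$ with the following property. Let $f$ be any Gaussian kernel mean \eqref{eq:km} on $\rd$, let $k\ge1$, and let $0<\epsilon\le1/2$. With $T=\lceil ke^{C_1L}\rceil$ and $m=\lceil ke^{C_2L}\rceil$, the algorithm of Fig.~\ref{fig:alg} takes $O(nm(m+d))$ operations and returns a convex combination $g$ of at most $m$ of the kernels $\gamma(\cdot-x_i)$. With probability at least $0.9$,
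$$
\TV(f,g)\le(1+\epsilon)\,\OPT_k(f).
$$
\end{thm}
\begin{proof}
Replacing $\epsilon$ by $\epsilon/6$ changes $L$ by a bounded factor. It therefore suffices to prove the ratio $1+6\epsilon$ for $\epsilon\le1/12$.

Choose $C_1$ so that $T\ge120\norm{\zeta}^2/\epsilon$, which Theorem \ref{thm:cover} permits. Let $f_{\rm cov}$ be the part of the sum \eqref{eq:km} that comes from covered points. By Lemma \ref{lem:centers}(b), with probability at least $0.95$,
$$
\norm{f-f_{\rm cov}}_1\le(1+\epsilon)t\le(1+5\epsilon)\delta.
$$

Now condition on $\chi$, and take $W$ from Theorem \ref{thm:subspace}. For large $C_2$ we have $m\ge16(\dim W+1)$. Since $p_i\le w_i$, we also have $\sum_ip_i\dist(z_i,W)\le e^{O(L)}\delta$. Put $\tilde g=\sum_i\chi(x_i)\hat p_i\,\gamma(\cdot-x_i)$. Apply Lemma \ref{lem:centers}(a) to the measure with masses $p_i-\hat p_i$, and then Lemma \ref{lem:thin}. With probability at least $0.95$,
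$$
\norm{f_{\rm cov}-\tilde g}_1\le\sqrt{T/m}\;e^{O(L)}\delta\le\epsilon\delta,
$$
provided that $C_2$ is large enough. The output is $g=\tilde g/\norm{\tilde g}_1$, and $\norm{g-\tilde g}_1=|1-\norm{\tilde g}_1|\le\norm{f-\tilde g}_1$. Hence, with probability at least $0.9$,
$$
\TV(f,g)=\tfrac12\norm{f-g}_1\le\norm{f-\tilde g}_1\le(1+6\epsilon)\delta.
$$
The law of $g$ does not depend on $\delta$ or $F$, so we may let $\delta$ decrease to $\OPT_k(f)$. Finally, step 2 costs $O(nTd)$ operations, and Lemma \ref{lem:thin} bounds the cost of step 4.
\end{proof}

\section{Lower Bounds: The Cost of Convex Weights and Data Centers}\label{sec:lower}

The factor $m/k$ in Theorem \ref{thm:main} grows with the dimension. We show that this is forced by the form \eqref{eq:skm}, whatever the algorithm. Part (a) below isolates the cost of convex weights, and part (b) the cost of keeping the centers at data points.

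\begin{thm}\label{thm:lower}
There are absolute constants $c_0,C_0>0$ for which the following hold. In both parts $f$ is a Gaussian KDE on $\rd$ with equal weights.
\begin{itemize}
\item[(a)] Let $p$ be an integer with $C_0\le p\le c_0d$, and let $k\ge\binom{d+2p}d$. There is an $f$ with $\OPT_k(f)\le2^{-p}$ such that $\TV(f,g)\ge1/2$ for every convex combination $g$ of at most $ke^{\sqrt{pd}/32}$ translates of $\gamma$, with arbitrary centers.
\item[(b)] Let $0<\beta\le1/10$, $d\ge C_0/\beta^2$ and $k\ge1$. There is an $f$ within total variation $\beta$ of a convex combination of $k$ translates of $\gamma$, such that $\TV(f,g)\ge1/2$ for every $g$ of the form \eqref{eq:skm} with at most $ke^{\beta\sqrt d/32}$ terms.
\end{itemize}
\end{thm}
\begin{proof}
We use two standard facts. First, the KDE of an i.i.d.\ sample from a distribution $P_0$ converges almost surely to $P_0*\gamma$ in $L^1$. Second, for $0\le v<1$ the Hermite expansion
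$$
\gamma_{1+v}=\sum_{j\ge0}\frac{(v/2)^j}{j!}\,\Delta^j\gamma
$$
is orthogonal in $L^2(1/\gamma)$, where $\Delta$ is the Laplacian. Its $j$th term has squared norm $b_jv^{2j}$, with $b_j$ independent of $v$, and
\begin{equation}\label{eq:chi}
\sum_jb_jv^{2j}=\int\gamma_{1+v}^2/\gamma=(1-v^2)^{-d/2}.
\end{equation}
The norm of $L^2(1/\gamma)$ dominates that of $L^1$.

(a) Put $v=\frac14\sqrt{p/d}$. By \eqref{eq:chi},
$$
\sum_{j>p}b_jv^{2j}\le8^{-p}(1-8v^2)^{-d/2}\le8^{-p}e^{p/2}<4^{-p}.
$$
The terms with $j\le p$ involve derivatives of $\gamma$ of order at most $2p$. These are $L^1$ limits of forward differences on a common grid of $k_0=\binom{d+2p}d$ points. So $\gamma_{1+v}$ has $L^1$ distance less than $2^{-p}$ from a linear combination of $k_0$ translates of $\gamma$. Let $f_0$ be the average of $N=\lfloor k/k_0\rfloor$ translates of $\gamma_{1+v}$. Then $\OPT_k(f_0)<2^{-p}$.

Let $g$ be a convex combination of $m$ translates of $\gamma$. Let $\Omega$ be the union of the balls of squared radius $d+5\sqrt d$ about its centers. By Chebyshev's inequality, $\int_\Omega g\ge0.92$. On such a ball the corresponding kernel is at least $e^{-h(\gamma)-2.5\sqrt d}$, so $\Omega$ has volume at most $me^{h(\gamma)+2.5\sqrt d}$.

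Similarly, $\gamma_{1+v}$ has mass at least $0.92$ on the shell $\big||y|^2/(1+v)-d\big|\le5\sqrt d$, and there it is at most $(1+v)^{-d/2}e^{-h(\gamma)+2.5\sqrt d}$. Place the $N$ translates so that their shells are disjoint. Then
$$
\int_\Omega f_0\le0.08+\frac mN(1+v)^{-d/2}e^{5\sqrt d}\le0.08+\frac{2k_0m}k\,e^{5\sqrt d-\sqrt{pd}/16}.
$$
For small $c_0$ we have $\log k_0\le2p\log(3ed/(2p))\le\sqrt{pd}/64$. For large $C_0$ we have $5\sqrt d+\log8\le\sqrt{pd}/64$. If $m\le ke^{\sqrt{pd}/32}$, it follows that $\int_\Omega f_0\le0.33$, and so $\TV(f_0,g)\ge0.59$. Since $f_0$ has the form $P_0*\gamma$, we may take for $f$ a KDE sufficiently close to it.

(b) Put $v=\beta/\sqrt d$ and $\rho^2=\beta\sqrt d/2$. By \eqref{eq:chi},
$$
\TV(\gamma_{1+v},\gamma)\le\tfrac12\sqrt{e^{\beta^2}-1}\le0.6\beta.
$$
Let $P_0$ be $N(0,vI)$ conditioned on $|x|\ge\rho$. The conditioning removes mass at most $8/d\le\beta/10$. A large sample from $P_0$ therefore gives a KDE within $\beta$ of $\gamma$, all of whose data points have norm at least $\rho$. Choose a ball $B$ about the origin on which $\gamma$ and each kernel of this KDE have mass at least $0.99$. Choose $y_1,\dots,y_k$ so that the balls $y_j+B$ are disjoint. Let $f$ be the average of the translates of this KDE by the $y_j$, and let $F$ be the average of the kernels $\gamma(\cdot-y_j)$. Then $\TV(f,F)\le\beta$.

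Suppose that $g$ uses $m\le ke^{\rho^2/16}$ data points. With each such point $y_j+x$ associate the set
$$
\{y\in y_j+B:\ (y-y_j)\cdot x/|x|\ge\rho/2\},
$$
and let $\Omega$ be the union of these sets. The Gaussian tail bound gives
$$
\int_\Omega g\ge0.99-e^{-\rho^2/8},\qquad\int_\Omega F\le0.01+\frac mk\,e^{-\rho^2/8}.
$$
For large $C_0$ we have $e^{-\rho^2/16}\le0.05$. Hence $\TV(f,g)\ge0.88-\beta\ge1/2$.
\end{proof}

To compare with Theorem \ref{thm:main}, fix $\epsilon$ and let $d$ be large. Given $k$, let $p$ be the integer part of $\min\{c_0d,\ \log k/(2\log(d+1))\}$, so that $\binom{d+2p}d\le(d+1)^{2p}\le k$. Use part (a) if $p\ge C_0$, and part (b) with $\beta=1/10$ otherwise. Any method with output \eqref{eq:skm} and ratio $1+\epsilon$ then needs, on some input,
$$
\log(m/k)=\Omega\Big(\min\big\{d,\sqrt{d\log(2k)/\log d}\big\}\Big).
$$
This is within a factor $O(\sqrt{\log d})$ of the upper bound. The two bounds agree up to a constant for bounded $k$, by part (b), and for $k\ge2^d$, by part (a) with $p=\lfloor c_0d\rfloor$.

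Part (a) with a large constant $p$ also gives a KDE that is approximated to error $2^{-p}$ by $d^{O(p)}$ signed terms, while convex weights need $e^{\Omega(\sqrt d)}$ terms to get below error $1/2$.

\section{Conclusion}

For the Gaussian kernel and total variation, a valid density supported on data points can be found in time linear in $n$, with error within a factor $1+\epsilon$ of the best $k$-term approximation of the same bandwidth. For fixed $\epsilon$, the extra sparsity is a constant factor in fixed dimension, and it is subexponential in $d$ when $\log k=o(d)$. The lower bounds show that both convex weights and data centers make a factor of this kind necessary.

We have not optimized the constants, and we make no claim about performance at practical sample sizes. The factor $\sqrt{\log d}$ between the upper and lower exponents remains open. So does the analogous guarantee for the Kullback--Leibler divergence used in the experiments of \cite{cs}, and for the Laplacian and Student kernels, which lack the product identity \eqref{eq:split}.

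\end{document}
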